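# Conditional Optimality of HC4 for Floating-Point Bounds Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ constraints on $n$ variables, each domain holding at most $d$ floating-point numbers, and each constraint having at most $p$ primitives and no repeated variable. Goualard and Granvilliers bounded the cost of bounds consistency by $O(mndp)$ projections for HC4 and $O(mpd)$ for HC3, although HC4 was faster in their experiments. We show that the second bound fails unless $d$ also covers the fresh variables of the decomposition: two linear inequalities can require $\Omega(ndp)$ projections in every order. We then give conditional lower bounds matching the first. They concern polynomially related parameters with $n\le p$, and a precision of polylogarithmically many bits. Under the Strong Exponential Time Hypothesis, no algorithm computes the result of HC4 on two linear inequalities in time $(ndp)^{1-\varepsilon}$. Under the Hitting Set Conjecture, and for $nd\le mp$, none does so on $m$ linear inequalities in time $(mndp)^{1-\varepsilon}$. If maximum and ceiling are also primitives, both bounds extend to sound algorithms that may prune more.

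## 1 Introduction

Interval solvers enforce bounds consistency by decomposing constraints into primitives and projecting these until no domain changes [3, 13]. This procedure is known as HC3. The HC4 algorithm of Benhamou et al. [2] applies the same projections, grouped into two sweeps over the expression tree of each constraint. Van Emden and Moa [8] studied how the queue of a generic propagation algorithm can reproduce such sweeps.

Goualard and Granvilliers [9] compared HC3 and HC4 on *admissible* constraints, in which no variable is repeated. They obtained the worst-case bounds $O(mndp)$ for HC4 and $O(mpd)$ for HC3. Their analysis thus favors HC3 by a factor $n$, whereas all their experiments favor HC4. It is natural to ask whether a better algorithm could remove this factor, or any of the other three.

The closest lower bound is due to Bordeaux et al. [6]. Building on Lagarias [12], they proved that deciding whether bound propagation has a non-empty fixed-point is NP-complete for linear inequalities over the integers. They also observed, as Belotti et al. [4] did independently, that the continuous linear case reduces to linear programming when nothing is rounded. For finite domains, Berkholz and Verbitsky [5] proved lower bounds on propagation-based arc consistency algorithms. These results do not concern outward rounding, and they do not separate $mndp$ from $mpd$.

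We prove that the factor $n$ belongs to the problem. When $d$ measures the domains of the $n$ given variables, no order of projections avoids this factor. Under the Strong Exponential Time Hypothesis (SETH), no other algorithm does either. Our main result is that, under the Hitting Set Conjecture, the whole product $mndp$ is optimal up to subpolynomial factors in the range $n\le p$, $nd\le mp$. For instance, when all four parameters are about $N$, the best possible exponent of $N$ is $4$. These results hold for linear inequalities, with the precision given as part of the input.

The main device is to store one integer of size about $nd$ in the upper bounds of about $n$ small domains. A single admissible constraint can read such an integer, run about $p$ tests on it, and write the outcome into other small domains.

Section 2 fixes the model. Section 3 shows how linear constraints store and test integers. Section 4 proves the lower bounds, first for two constraints and then for a system. Section 5 discusses their scope.

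## 2 Bounds Consistency on Floating-Point Domains

The *floats* of precision $t$ are $\pm\infty$ and the numbers $j2^e$, for integers $|j|<2^t$ and $|e|\le t$. A wider exponent range would change nothing. We rely on three facts:

- every integer of absolute value at most $2^t$ is a float;
- every float in $[2^{t-1},2^t]$ is an integer;
- $1+2^{1-t}$ is a float.

We write $\operatorname{up}(z)$ and $\operatorname{dn}(z)$ for $z$ rounded up and down to a float. For a statement $\Psi$, the symbol $[\Psi]$ is $1$ if $\Psi$ holds and $0$ otherwise.

Our constraints are inequalities $E\le E'$ between expressions in real *user variables*. A constraint is *admissible* if no variable occurs twice in it. We call it *linear* if its operations are among $\alpha+\beta$, $\alpha+c$, $c\times\alpha$ and $\alpha/c$, where $c$ is a finite float, positive in the last two cases.

The *decomposition* of a constraint has one fresh variable and one primitive for each operation, and a primitive $\alpha\le\beta$ for the root. The initial domain of a fresh variable is the real line. Throughout:

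- $m$ is the number of constraints;
- $n$ is the number of user variables;
- $d$ is the largest number of floats in the initial domain of a user variable;
- $p$ is the largest number of primitives in a constraint.

A *box* gives each variable $x$ an interval $[\underline x,\overline x]$ with float bounds. We identify an expression with the variable at its root.

**Definition 1 (Projection and closure).** The *projection* of a primitive $C$ on $x$ replaces the domain of $x$ by the smallest interval with float bounds that contains the values of $x$ in all real solutions of $C$ in the box. A box is *consistent* for $C$ if no projection of $C$ changes it. The *closure* of a problem is the largest sub-box of the initial box, possibly empty, that is consistent for all primitives.

Projections are contracting and monotone, so the closure exists [3]. Monotonicity also implies that if a box contains a box $D$ consistent for $C$, it still contains $D$ after a projection of $C$. Our lower bounds apply even if only the user domains of the closure are to be output.

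**Proposition 1 (Upper bound for HC4 [9, Props. 2, 3 and 5]).** *HC4 computes the closure of a system of linear admissible constraints with $O(mndp)$ projections.*

The count is simple. User domains shrink at most $nd$ times, each change reinvokes at most $m$ constraints, and each revision applies $O(p)$ projections.

The $O(mpd)$ bound for HC3 [9, Prop. 6] rests on the assertion that each *primitive* is reinvoked $O(d)$ times. This is correct if $d$ also bounds the domains of the fresh variables. Proposition 1 needs no such assumption.

We now describe the consistent boxes of a linear expression $E$. Let $E^\uparrow$ and $E^\downarrow$ be the functions obtained by rounding every operation of $E$ up, respectively down. A *chain* is a linear expression $E(y)=\phi_k(\cdots\phi_1(y)\cdots)$ whose operations are all unary. For a chain and a float $b$, put $b_k=b$ and $b_{j-1}=\operatorname{up}(\phi_j^{-1}(b_j))$, and define $E^*(b)=b_0$. The functions $E^\uparrow$, $E^\downarrow$ and $E^*$ are nondecreasing.

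**Proposition 2 (Consistent boxes of an expression).** *Let $E$ be a linear expression without repeated variables, and assume that the evaluations below have finite values.*

1. *Every non-empty box consistent for the primitives of $E$ satisfies $\underline E\ge E^\downarrow(\underline y)$ and $\overline E\le E^\uparrow(\overline y)$, where $y$ is the tuple of variables. The box in which equality holds for every subexpression is consistent.*
2. *If $E$ is a chain, every such box satisfies $\overline y\le E^*(\overline E)$. Moreover, for floats $a$ and $b$,*
$$E^*(b)\le a\iff b\le E^\downarrow(a).\tag{1}$$
3. *Let $E$ be a chain whose exact value at $a$ is at most $b$. Take as lower bounds the successive values in the evaluation of $E^\downarrow(a)$, and as upper bounds $b_0,\dots,b_k$. This box is non-empty and consistent.*

*Proof.* Each operation is continuous and nondecreasing. The smallest float interval containing its image is therefore found by rounding its values at the two extreme corners outward. If the result has exactly this domain, every value of each operand has a support. This proves the first point.

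The projection of the $j$th primitive on its operand maps an upper bound $b$ to at most $\operatorname{up}(\phi_j^{-1}(b))$. For floats $a$ and $b$ we also have
$$\operatorname{up}(\phi_j^{-1}(b))\le a\iff b\le\phi_j(a)\iff b\le\operatorname{dn}(\phi_j(a)).$$
The second point follows by induction along the chain.

For the third, let $a_j$ be the lower bound of node $j$, and $e_j$ its exact value at $y=a$. Forward induction gives $a_j\le e_j$, and backward induction gives $e_j\le b_j$. Hence $\phi_j(a_{j-1})\le b_j$. The solutions of the $j$th primitive then project onto the non-empty intervals $[a_{j-1},\phi_j^{-1}(b_j)]$ and $[\phi_j(a_{j-1}),b_j]$. Rounded outward, these are $[a_{j-1},b_{j-1}]$ and $[a_j,b_j]$. ∎

## 3 Register Systems and Admissible Constraints

All our hard instances are written in a small language of integer inequalities. We define this language, translate it into linear constraints, and then show what one of its rules can compute.

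### 3.1 Register Systems

A *term* is built from integer variables called *registers*, each used at most once, by the operations
$$F+G,\qquad F+c,\qquad cF,\qquad \lceil F/c\rceil .$$
Here $c$ is an integer, positive in the last two cases. A term is nondecreasing in every register. We write $F^\flat$ for $F$ with all ceilings replaced by floors.

**Definition 2 (Register system).** A *register system* of range $L\ge1$ has finitely many registers, including a distinguished register $v$, and finitely many *rules* $r\le F$. In each rule, the register $r$ does not occur in the term $F$, and
$$F^\flat(z,\dots,z)\ge z-2\quad\text{for every integer }z.\tag{2}$$
The system is *live* if some assignment with values in $\{0,\dots,L\}$ and with $v\ge1$ satisfies all rules. It is *dead* if $v\le0$ in every assignment of integers at most $L$ that satisfies $r\le\max(0,F)$ for all rules.

Condition (2) will keep the lower bounds of the user domains from moving.

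A *height* of the system is an integer $Z\ge L$ that bounds the absolute values of all constants, and of all subterms of each $F$ and $F^\flat$ when the registers range over $[-L,L]$.

### 3.2 Simulating Registers with Linear Constraints

Fix a height $Z$ and a power of two $w$ dividing $L$, called the *width*. Put
$$t=\lceil\log_2Z\rceil+6,\qquad K=3\cdot2^{t-2}.$$
Thus $2^{t-2}\ge16Z$. If $|z|\le2^{t-2}$, then $z+K$ lies in $[2^{t-1},2^t]$, where the floats are exactly the integers. Since $z\le\operatorname{up}(z)\le\lceil z\rceil$, and symmetrically for rounding down, we get
$$\operatorname{up}(\operatorname{up}(z)+K)-K=\lceil z\rceil,\qquad \operatorname{dn}(\operatorname{dn}(z)+K)-K=\lfloor z\rfloor .\tag{3}$$
This is the folklore method of rounding to an integer by adding and subtracting a large constant.

**Storing.** A register $r$ becomes $w$ user variables $y_{r,0},\dots,y_{r,w-1}$, each with initial domain $[K-1,K+L/w]$. Hence $d=L/w+2$. The *content* of $r$ in a non-empty box is the integer
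$$\sum_i(\overline{y_{r,i}}-K)\in[-w,L].$$
A box *accepts* if it is non-empty and the content of $v$ is at least $1$.

We store an integer $x\in[0,L]$ by the upper bounds $K+\lceil(x-i)/w\rceil$. Their content is $x$, by Hermite's identity
$$\sum_{i=0}^{w-1}\left\lceil\frac{x-i}{w}\right\rceil=x.\tag{4}$$
For example, with $w=4$, the integers $5,4,3$ have offsets $(2,1,1,1)$, $(1,1,1,1)$ and $(1,1,1,0)$ from $K$.

**Reading.** From a term $F$, form a linear expression $\hat F$ by replacing each register $r$ with $\sum_i(y_{r,i}-K)$, and each $\lceil G/c\rceil$ with $(\hat G/c+K)-K$. The integer additions and multiplications are exact, and (3) deals with the divisions. So $\hat F^\uparrow$, taken at the upper bounds of a box, is $F$ taken at the contents. Likewise,
$$\hat F^\downarrow(K-1,\dots,K-1)=F^\flat(-w,\dots,-w).$$

**Writing.** An upper bound on a sum of nonnegative quantities passes to each summand. We therefore want summands that all start at $0$, but reach their later values with different offsets. Let
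$$\sigma(E)=\big((1+2^{1-t})\times E+K\big)-K .$$
By (3), downward evaluation of $\sigma$ maps an integer $z$ with $|z|\le4Z$ to $z-[z<0]$.

For $0\le i<w$, build a chain $W_i(y)$ as follows.

1. Start with $y-K$ and apply $\sigma$ twice.
2. For each of the $\log_2w$ binary digits of $i$, most significant first, multiply by $2$, and then apply $\sigma$ if the digit is $1$.
3. Add $3w+i$.

Under downward evaluation, the first two steps send $K-1$ to $-(3w+i)$ and $K+k$ to $wk$, for integers $0\le k\le L/w$. Therefore
$$W_i^\downarrow(K-1)=0,\qquad W_i^\downarrow(K+k)=wk+3w+i.\tag{5}$$
The exact value of $W_i$ at $K-1$ is at most $-w+3w+i<3w$.

For every integer $x\in[0,L]$ we have
$$W_i^*(x+3w)=K+\lceil(x-i)/w\rceil.\tag{6}$$
To see this, let $k=\lceil(x-i)/w\rceil$, so that $0\le k\le L/w$. By (5),
$$W_i^\downarrow(K+k-1)<x+3w\le W_i^\downarrow(K+k).$$
By (1), the left side of (6) lies in $(K+k-1,K+k]$, whose only float is $K+k$. In particular, no overflow occurs in its evaluation.

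**The constraints.** A rule $r\le F$ is translated into
$$W_0(y_{r,0})+\dots+W_{w-1}(y_{r,w-1})\ \le\ \hat F+3w.\tag{7}$$
This constraint is linear and admissible. If $F$ has $f$ operations and $g$ registers, it has $O(f+gw+w\log 2w)$ primitives.

**Proposition 3 (Simulation).** *The closure of the translated problem accepts if the register system is live. It does not accept if the system is dead.*

*Proof.* For any assignment $a$ with values in $\{0,\dots,L\}$, define a box $D(a)$ as follows.

- The variable $y_{r,i}$ has domain $[K-1,\ K+\lceil(a(r)-i)/w\rceil]$.
- In each constraint (7), the chain $W_i$ has the domains given by Proposition 2(3) for the floats $K-1$ and $a(r)+3w$. The hypothesis of that proposition holds because $W_i(K-1)<3w$. By (6), these domains agree with that of $y_{r,i}$. By (5), the root of $W_i$ has domain $[0,a(r)+3w]$.
- Every partial sum on the left also has domain $[0,a(r)+3w]$.
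- The nodes on the right have the domains obtained by evaluation, as in Proposition 2(1).

A primitive $\alpha+\beta=\gamma$ is consistent on $[0,b]^3$, with supports $(0,0,0)$, $(b,0,b)$ and $(0,b,b)$. Thus $D(a)$ is consistent for all primitives, except perhaps the root inequalities.

By (4), the right side of (7) has domain
$$[\,F^\flat(-w,\dots,-w)+3w,\ \ F(a)+3w\,].$$
By (2), its lower bound is at least $2w-2\ge0$. The two lower bounds therefore satisfy the root inequality. If $a(r)\le F(a)$, so do the two upper bounds, and the root is consistent. Hence, if $a$ shows that the system is live, the closure contains $D(a)$ and accepts.

Now suppose that the closure is non-empty, and let $a$ be its assignment of contents. Take a rule $r\le F$ and put $x=\max(0,F(a))$. We claim that $a(r)\le x$. This is clear if $x\ge L$, so assume $x<L$.

By Proposition 2(1), the right side of (7) has upper bound at most $x+3w$, and therefore so has the left side. Every $W_i$ has a nonnegative lower bound by (5), and so has every partial sum. Consistency of the additions now gives $\overline{W_i}\le x+3w$ for all $i$. Proposition 2(2) and (6) yield
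$$\overline{y_{r,i}}\le K+\lceil(x-i)/w\rceil .$$
Summing with (4) proves the claim. If the system is dead, it follows that $a(v)\le0$. ∎

### 3.3 Testing Congruences with a Single Occurrence

A term reads a register only once, so each test has to pass its argument on to the next test. Consider a predicate
$$\Psi(x)=\bigwedge_{j=1}^{J}\ \bigvee_{(q,b)\in E_j}\big(x\equiv b\!\!\pmod q\big),\tag{8}$$
where $J\ge1$ and $0\le b<q$. Let $e=\sum_j|E_j|$, and let $q_{\max}\ge1$ bound the moduli.

**Proposition 4 (Congruence tests).** *There is an explicit term $T_\Psi$, with one register and $O(e+1)$ operations, such that for every integer $x$,*
$$T_\Psi(x)=x-[\Psi(x)],\qquad T_\Psi^\flat(x)\ge x-2.$$
*Its constants and the intermediate values of both evaluations are bounded in absolute value by a fixed polynomial in $|x|$, $J$, $e$ and $q_{\max}$.*

*Proof.* For $q\ge2$, define
$$\lambda_{q,b}(z)=\left\lceil\frac{q\,\lceil(q-1)(z-b)/q\rceil}{q-1}\right\rceil+b-1 .$$
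Write $z-b=kq+l$ with $0\le l<q$. The inner ceiling equals $k(q-1)+l$. The outer one equals $kq+l+\lceil l/(q-1)\rceil$. Hence
$$\lambda_{q,b}(z)=z-[z\equiv b\!\!\pmod q].$$
With floors, the inner value lies between $(q-1)(z-b-1)/q$ and $(q-1)(z-b)/q$. This gives $z-2\le\lambda^\flat_{q,b}(z)\le z-1$.

Let $M=J+2e+1$. The term $T_\Psi$ starts from $z=Mx+J$. For $j=J,J-1,\dots,1$, it applies $\lambda_{Mq,\,Mb+j}$ for each $(q,b)\in E_j$. It returns $\lceil z/M\rceil-1$.

At all times, $z=Mx+l$ with $0\le l\le J<M$. The step for $(q,b)\in E_j$ changes $z$ exactly when $l=j$ and $x\equiv b\pmod q$, and it then lowers $l$ to $j-1$. So $l$ ends at $0$ if and only if $\Psi(x)$ holds. The value returned is $x-[l=0]$, as required.

With floors, the final $z$ is at least $Mx+J-2e>M(x-1)$, so the value returned is at least $x-2$. In both evaluations $|z|\le M(|x|+1)$ between steps, which gives the bound on intermediate values. ∎

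## 4 Lower Bounds for HC3, HC4 and Other Algorithms

### 4.1 Applying Projections in Any Order to Two Constraints

We begin with the familiar cycle $u\le v\le u-1$, on which propagation removes one value at a time (see [6]). Here its two registers are spread over $n$ small domains.

**Proposition 5 (Worst case for every order).** *Let $n\ge2$ be a power of two, $d\ge3$ and $P\ge n\log_2n$. There are two linear admissible constraints on $n$ variables, with domains of size $d$, precision $O(\log nd)$ and $p=\Theta(P)$, such that every sequence of projections leading from the initial box to the closure has length at least*
$$n(d-2)P/2=\Omega(ndp).$$

*Proof.* Take $w=n/2$ and $L=w(d-2)$, and translate the rules
$$u\le v,\qquad v\le(\cdots((u-1)+0)\cdots)+0,$$
with $P$ additions of $0$. They satisfy (2), and the system is dead. Let $\beta_0$ be the fresh variable for $u-1$. The following primitives are $C_j:\beta_j=\beta_{j-1}+0$, for $1\le j\le P$.

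For $1\le x\le L$ and $1\le j\le P$, define a box $D_{x,j}$. Start from the box $D(a)$ in the proof of Proposition 3, with $a(u)=a(v)=x$. Then raise by one the upper bounds of $\beta_j,\dots,\beta_P$ and of the node $\beta_P+3w$. This makes the root inequality of the second constraint consistent, so $D_{x,j}$ is consistent for every primitive except $C_j$.

The lower bounds of these $LP$ boxes coincide, and their upper bounds give
$$D_{L,1}\supseteq\dots\supseteq D_{L,P}\supseteq D_{L-1,1}\supseteq\dots\supseteq D_{1,P}.$$
Since $P\ge2$, every primitive is consistent on at least one of any two consecutive boxes. If the current box contains one member of the sequence, it therefore contains the next member after any single projection.

The initial box contains $D_{L,1}$. After fewer than $LP$ projections, the current box still contains $D_{1,P}$, and so it accepts. By Proposition 3, the closure does not. ∎

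With $d$ as defined in Section 2, the bound $O(mpd)$ thus fails by a factor $n$, however HC3 manages its queue.

### 4.2 Applying Any Algorithm to Two Constraints

The preceding example is easy for an algorithm that inspects the expressions. To exclude all shortcuts, we use two standard conjectures.

- **SETH** [10, 11]. There is no $\varepsilon>0$ such that, for every $k$, satisfiability of $k$-CNF formulas on $s$ variables can be decided in time $O(2^{(1-\varepsilon)s})$.
- **Hitting Set Conjecture** [1]. There is no $\varepsilon>0$ such that, for every $c\ge1$, the following can be decided in time $O(s^{2-\varepsilon})$: given two lists of $s$ subsets of a universe of size $c\log s$, does some set of the first list meet every set of the second?

**Definition 3 (Profile).** Let $\mu,\nu,\delta,\pi\ge0$ be rational. A family of problems, each carrying a size parameter $N$, has *profile* $(\mu,\nu,\delta,\pi)$ if, as $N\to\infty$,
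$$m\le N^{\mu+o(1)},\quad n\le N^{\nu+o(1)},\quad d\le N^{\delta+o(1)},\quad p\le N^{\pi+o(1)},\quad t=O(\log^2N).$$

A projection of a linear primitive takes time $t^{O(1)}$. On a linear admissible family with this profile, HC4 therefore runs in time at most $N^{\mu+\nu+\delta+\pi+o(1)}$.

The next proof encodes truth assignments by residues, following Stockmeyer and Meyer [14]. It also enumerates the assignments of one part of the variables, following Williams [15].

**Proposition 6 (Worst case on two constraints).** *Assume SETH. Let $\nu\le\pi$, $\nu+\delta>0$ and $\varepsilon>0$. There is a family of linear admissible problems with $m=2$ and profile $(0,\nu,\delta,\pi)$ whose closures no algorithm computes in time $O(N^{\nu+\delta+\pi-\varepsilon})$.*

*Proof.* Fix $k$ and take a $k$-CNF formula with $s$ variables and $O(s^k)$ clauses. Put $\theta=\nu+\delta+\pi$ and $N=2^{s/\theta}$. Call the first $s_1=\lceil s(\nu+\delta)/\theta\rceil$ variables *encoded*. The others have at most $N^\pi$ assignments.

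Let $\kappa=\lceil\sqrt s\rceil$. Split the encoded variables into $\lceil s_1/\kappa\rceil$ blocks of size at most $\kappa$. Give the blocks distinct primes between $2^\kappa$ and $2^{\kappa+1}$. For large $s$, these exist by the prime number theorem and can be found in time $2^{O(\sqrt s)}$. Their product $Q$ satisfies
$$Q\le2^{s_1+O(\sqrt s)}=N^{\nu+\delta+o(1)}.$$
An integer $x$ assigns to each block the low-order bits of its residue modulo the prime of that block. By the Chinese remainder theorem, every assignment of the encoded variables arises from some $x\in\{1,\dots,Q\}$.

For each assignment $\tau$ of the other variables, build a set $E_\tau$ as follows. For each clause not satisfied by $\tau$, let $q$ be the product of the primes of the blocks it meets, with $q=1$ if it meets none. Include $(q,b)$ for every residue $b$ that makes all encoded literals of the clause false. At most $k$ primes divide $q$, so $|E_\tau|\le2^{O(\sqrt s)}$.

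Let $\Psi$ be the predicate (8) with these sets. Then $\Psi(x)$ holds exactly when no $\tau$ extends the assignment given by $x$ to a satisfying one.

Choose a power of two $w\in[N^\nu,2N^\nu)$, put $L=w\lceil Q/w\rceil$, and take the rules
$$u\le v,\qquad v\le T_\Psi(u).$$
They satisfy (2) by Proposition 4. If the formula is satisfiable, then $\Psi(x)$ fails for some $x\in\{1,\dots,Q\}$, and $u=v=x$ shows that the system is live. Otherwise $T_\Psi(u)=u-1$ for every integer $u$, and the system is dead. By Proposition 3, the closure of the translation decides satisfiability.

The translation has
$$n=2w,\qquad d=\lceil Q/w\rceil+2,\qquad p\le N^{\pi+o(1)}+O(w\log2w),\qquad t=O(\log N).$$
Since $\nu\le\pi$, it has the stated profile and can be built in time $N^{\pi+o(1)}$.

Suppose that, for every $k$, these closures could be computed in time $O(N^{\theta-\varepsilon})$. Then $k$-SAT would be solved in time $O(2^{(1-\varepsilon')s})$, where $\varepsilon'=\min(\varepsilon,\nu+\delta)/(2\theta)$ does not depend on $k$. This contradicts SETH. ∎

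The profile $(0,1,0,1)$ isolates the factor $n$. Under SETH, it excludes the running time $n^{1-\varepsilon}p\,(mdt)^{O(1)}$ for every $\varepsilon>0$.

### 4.3 Applying Any Algorithm to a Constraint System

We now bring in the factor $m$. The register $v$ will point to a set of the first list. Some rules look this set up, and the others compare it with the sets of the second list.

An admissible constraint cannot read the set anew for each comparison. We therefore pack the pointer and the set into one integer, and run all the tests on that integer. Afterwards we erase the set by adding an encoding of its complement, which keeps the term monotone.

**Proposition 7 (Conditional optimality of HC4).** *Assume the Hitting Set Conjecture. Let $\nu\le\pi$, $0<\nu+\delta\le\mu+\pi$ and $\varepsilon>0$. There is a family of linear admissible problems with profile $(\mu,\nu,\delta,\pi)$ whose closures no algorithm computes in time $O(N^{\mu+\nu+\delta+\pi-\varepsilon})$.*

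*Proof.* Let $\mathcal A$ and $\mathcal B$ be lists of $s$ subsets of $\{1,\dots,\ell\}$, where $\ell=\lceil c\log s\rceil$. Put $N=s^{1/(\mu+\pi)}$, choose a power of two $w\in[N^\nu,2N^\nu)$, and set
$$P=\lceil N^\pi\rceil,\qquad L=w\lceil N^\delta\rceil=O(s).$$
Split $\mathcal A$ into $\lceil s/L\rceil$ groups of exactly $L$ sets, repeating sets if necessary. We build one register system of range $L$ for each group $A_1,\dots,A_L$.

*Registers.* These are $v$, $u_0$, and $u_h,u'_h$ for $1\le h\le\ell$. For $1\le x\le L$, let $a_x$ be the assignment
$$v=u_0=x,\qquad u_h=x-[h\notin A_x],\qquad u'_h=x-[h\in A_x].$$

*Look-up rules.* Include $r\le v$ for every register $r\ne v$. For each $h$, split $\{x:h\notin A_x\}$ into at most $\lceil L/P\rceil$ blocks of size at most $P$. For each block $I$, include
$$u_h\le T_{\Psi_I}(v),\qquad\text{where }\ \Psi_I(x)=\bigvee_{b\in I}\big(x\equiv b\!\!\pmod{L+1}\big).$$
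Do the same for $u'_h$ with $\{x:h\in A_x\}$. These rules satisfy (2), and every $a_x$ satisfies them.

Conversely, suppose that an assignment has $v=x\in\{1,\dots,L\}$ and satisfies $r\le\max(0,F)$ for all look-up rules. Then it is at most $a_x$ in every register.

*Comparison rules.* Let $q_1,\dots,q_\ell$ be the first $\ell$ primes, and $Q$ their product. Put
$$c_h=Q/q_h,\qquad S=\sum_{h=1}^{\ell}c_h,\qquad c_0=\ell Q-S,\qquad R=\ell Q+S.$$
These are positive integers, since $1\le S\le\ell Q/2$. Define two terms on disjoint sets of registers:
$$X=c_0u_0+\sum_{h=1}^{\ell}c_hu_h+S,\qquad X'=\sum_{h=1}^{\ell}c_hu'_h .$$
At $a_x$, their values are
$$X=\ell Qx+\sum_{h\in A_x}c_h,\qquad X'=Sx-\sum_{h\in A_x}c_h .\tag{9}$$
Among $c_1,\dots,c_\ell$, the prime $q_h$ divides all except $c_h$. So $q_h$ divides $X(a_x)$ exactly when $h\notin A_x$. Consequently $q_B=\prod_{h\in B}q_h$ divides $X(a_x)$ exactly when $B\cap A_x=\varnothing$.

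Split $\mathcal B$ into $\lceil s/P\rceil$ blocks of size at most $P$. For each block, let $\Phi(z)$ be the disjunction of the congruences $z\equiv0\pmod{q_B}$ over its sets $B$. Include the rule
$$v\le G,\qquad\text{where }\ G=\left\lceil\frac{T_\Phi(X)+X'+1}{R}\right\rceil-1 .$$
Each register occurs at most once in $G$, and $v$ does not occur. When all registers equal $z$, the numerator in $G^\flat$ is at least
$$(\ell Qz+S-2)+Sz+1\ge Rz,$$
so (2) holds. By (9), $X+X'=Rx$ at $a_x$. Therefore
$$G(a_x)=x-[\text{some set of the block is disjoint from }A_x].\tag{10}$$

*Correctness.* If some $A_x$ meets every set of $\mathcal B$, then $a_x$ satisfies all rules by (10), and the system is live.

Otherwise, suppose that an assignment with $v=x\in\{1,\dots,L\}$ satisfies $r\le\max(0,F)$ for all rules. It is at most $a_x$. By monotonicity and (10), some comparison rule has $G\le x-1$. This gives $x\le\max(0,x-1)$, which is false. So the system is dead.

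By Proposition 3, the closure of the translation decides whether the group contains a set meeting all of $\mathcal B$.

*Cost.* The translation has
$$m=O(\ell\lceil L/P\rceil+\lceil s/P\rceil)=O(\ell N^\mu),\qquad n=(2\ell+2)w,$$
$$d=\lceil N^\delta\rceil+2,\qquad p=O(P+\ell w+w\log2w).$$
Since $\log Q=O(\ell\log\ell)$, Proposition 4 gives a height for which $t=O(\log N\log\log N)$. The profile is thus as stated, and each problem can be built in time $N^{\mu+\pi+o(1)}$.

There are $O(N^{\mu+\pi-\nu-\delta})$ groups. If each closure could be computed in time $O(N^{\mu+\nu+\delta+\pi-\varepsilon})$, the total time would be at most
$$s^2\,N^{-\min(\varepsilon,\ \nu+\delta)+o(1)}.$$
The saving in the exponent does not depend on $c$. By the conjecture, such an algorithm cannot exist for every $c$. ∎

### 4.4 Pruning More than the Closure

A solver need not reproduce the closure exactly. Call an algorithm a *strong contractor* if it returns user domains with float bounds that contain every real solution and lie within those of the closure. On linear constraints, such an algorithm could use linear programming. Two further primitives remove this possibility.

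**Proposition 8 (Worst case for strong contractors).** *For admissible constraints that may use $\max(\alpha,\beta)$ and $\lceil\alpha\rceil$ besides the linear operations, the lower bounds of Propositions 6 and 7 hold for every strong contractor, under the same hypotheses.*

*Proof.* Keep the register systems, user variables and domains. Translate $r\le F$ into
$$\max_{0\le i<w}\big(w(y_{r,i}-K)+i\big)\le\tilde F .$$
Here $\tilde F$ keeps the ceilings of $F$ and replaces each register $r'$ with $\sum_i\lceil y_{r',i}-K\rceil$. The size bounds are unchanged. It suffices to show that the output accepts for live systems and does not accept for dead ones.

Let $a$ show that the system is live. The real point $y_{r,i}=K+(a(r)-i)/w$ lies in the initial domains. At this point the left side equals $a(r)$, and by (4) the right side equals $F(a)$. So it is a solution. Float domains containing it satisfy
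$$\overline{y_{v,i}}\ge K+\lceil(a(v)-i)/w\rceil,$$
and hence the output accepts.

Now let the system be dead, and suppose that the closure is non-empty, with contents $a$. Take a rule with $x=\max(0,F(a))<L$. Since $\lceil\operatorname{up}(z)\rceil=\lceil z\rceil$ for $|z|\le Z$, induction on $F$ shows that the upper bound of $\tilde F$ is at most $F(a)$. Every chain $E_i=w(y_{r,i}-K)+i$ therefore has upper bound at most $x$.

For $k=\lceil(x-i)/w\rceil$, we have $E_i^\downarrow(K+k)=wk+i\ge x$. Proposition 2(2) gives $\overline{y_{r,i}}\le K+k$, and (4) gives $a(r)\le x$. This inequality is trivial when $x\ge L$. As the system is dead, $a(v)\le0$, and no sub-box of the closure accepts. ∎

## 5 Discussion

The worst-case advantage of HC3 in [9] comes from using one parameter $d$ for two kinds of variables. A fresh variable can be narrowed $\Omega(nd)$ times while each user variable is narrowed at most $d$ times. Once $d$ refers to the user domains, HC3 loses its advantage on the instances of Proposition 5. Under the hypotheses of Proposition 7, no algorithm improves on the worst case of HC4 by a polynomial factor. This removes the apparent conflict with the experiments of [9], though it does not predict running times on their benchmarks.

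The restriction $n\le p$ is necessary. A constraint has at most $p+1$ user variables, so the count behind Proposition 1 also gives $O(m\min(n,p)\,dp)$. The precision must grow as well, since in a fixed format every domain, fresh or not, has bounded size.

The use of a second conjecture for the factor $m$ also has a reason. At most $nd$ revisions in a run of HC4 change a user domain. Given the list of these revisions, one can replay them and check the result with $O(ndp+mp)$ projections. Such quickly checkable certificates are a known obstacle to deterministic reductions from SETH [7].

Two questions remain open here. We have not proved that the full product $mndp$ is necessary when $nd$ greatly exceeds $mp$; in that range, Proposition 6 still gives $ndp$. We also do not know whether Proposition 8 holds with continuous primitives only.
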